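# The Dimension of Optimal Euclidean Embeddings of Doubling Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neiman embedded the $n$-vertex Laakso graph into three-dimensional Euclidean space with the optimal distortion $O(\sqrt{\log n})$. We ask how many dimensions this distortion requires for other doubling graphs. Suppose that each ball of radius $R$ can be covered by $O((R/r)^s)$ balls of radius $r$. For graphs of bounded treewidth, $\lfloor s\rfloor+2$ dimensions suffice if $s\ge3$, and $\lfloor s\rfloor+3$ suffice if $1\le s<3$. For planar graphs, $\lfloor s\rfloor+3$ dimensions suffice if $s\ge6$.

For non-integer $s>1$ outside the interval $(2,3)$, the treewidth bound is exactly the least possible. For the remaining non-integer $s$, and for planar graphs with non-integer $s>6$, our bounds are within one of the least possible. We also show that the Laakso graph itself needs only two dimensions.

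## 1 Introduction

A metric space $(X,d)$ has *growth exponent* $s$, with constant $A$, if for all $0<r\le R$ each ball of radius $R$ can be covered by $A(R/r)^s$ balls of radius $r$. A family of metrics is doubling exactly when its members share such $s$ and $A$. The exponent is the natural benchmark for the dimension of a host space, since by volume a grid of dimension $s$ has no embedding of polylogarithmic distortion into fewer than $s$ dimensions. Graphs are connected, have positive edge lengths, and carry their shortest path metric.

**Euclidean Embeddings:** Doubling metrics on $n$ points embed into $\ell_2$ with distortion $O(\sqrt{\log n})$, and the Laakso graph shows that this is tight [LP01, GKL03]. In constant dimension, [ABN08] obtained distortion $O(\log^{1+\epsilon}n)$, and [NN12] proved an analogous form of Assouad's snowflake theorem [Ass83]. Neiman [Nei16] achieved distortion $O(\sqrt{\log n})$ in three dimensions for the Laakso graph, and asked whether constant dimension suffices for every doubling metric. Snowflakes were later embedded with optimal distortion in bounded dimension for the Heisenberg group [Tao21] and for Carnot groups [Ryo22]. A nearly matching bound is known for doubling subsets of Hilbert space [Ryo26], although such sets need not embed with constant distortion [Ope26]. Our concern is the precise number of dimensions.

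**Question 1.** *For graphs of growth exponent $s$, what is the least dimension that allows distortion $O(\sqrt{\log n})$?*

The Laakso graph is planar and has treewidth two. We show that for both classes the answer is $s$ up to an absolute additive constant.

**Theorem 1.** *Let $G$ be an $n$-vertex graph of growth exponent $s\ge1$ with constant $A$. Then $G$ embeds into $\ell_2^N$ with distortion $O(\sqrt{\log n})$ in each of the following cases:*

1. *$G$ has treewidth at most $k$, and $N=\lfloor s\rfloor+2$ if $s\ge3$, or $N=\lfloor s\rfloor+3$ if $s<3$.*
2. *$G$ is planar, and $N=\max\{\lfloor s\rfloor,6\}+3$.*

*The implied constant depends only on $s$, $A$ and, in the first case, $k$.*

Theorem 1 is derived in Section 3 from Theorem 3 below.

**Lower Bounds:** Optimal distortion costs one dimension more than volume alone predicts.

**Theorem 2.** *Fix $s>1$. There are infinite families of unweighted graphs, of growth exponent $s$ with a uniform constant, as follows.*

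1. *For any $1\le N<s+1$ and $\gamma<1-\frac{N-1}{2s}$, series-parallel graphs that require distortion $\Omega(\log^\gamma n)$ in $\ell_2^N$.*
2. *Graphs of treewidth at most an absolute constant $k_0$ that require distortion $\Omega(\log n/\log\log n)$ in $\ell_2^3$.*

In the first part one may take $\gamma>1/2$. So for treewidth at most $k$, where $k\ge k_0$, the answer to Question 1 is **exactly $4$ for $1<s<2$, and exactly $\lfloor s\rfloor+2$ for non-integer $s>3$**. For $2<s<3$ it is 4 or 5. For planar graphs and non-integer $s>6$ it is $\lfloor s\rfloor+2$ or $\lfloor s\rfloor+3$. We do not decide these two alternatives, nor the exact value at integer $s$. Section 6 contains the proof of Theorem 2.

**Metrics with Small Cuts:** Let $\partial_rU$ be the set of points within distance $r$ of both $U$ and $X\setminus U$. We say that $X$ has *cut exponent* $\sigma\ge0$, with constant $A$, if for all $x\in X$ and $0<r\le R$ there is a set $U$ such that $B(x,R)\subseteq U\subseteq B(x,2R)$ and $\partial_rU$ can be covered by $A(R/r)^\sigma$ balls of radius $r$.

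**Theorem 3.** *Let $X$ be an $n$-point metric of growth exponent $s\ge1$ and cut exponent $\sigma$, both with constant $A$. Let $q>\sigma$ be an integer. Suppose that*
$$N>q+\max\{s,3q\},\qquad\text{or that}\qquad q=1\ \text{ and }\ N>s+2 .$$
*Then $X$ embeds into $\ell_2^N$ with distortion $O(\sqrt{\log n})$, where the constant depends only on $A,s,\sigma,q,N$.*

Every metric of growth exponent $s$ has cut exponent $s-1$. Hence the theorem also covers all doubling metrics, as asked in [Nei16], in dimension $4\lfloor s\rfloor+1$. Its strength is that, when cuts are small, $s$ enters the dimension with coefficient one.

The proof occupies Sections 4 and 5. As in [Nei16, Tao21], each new scale is added almost orthogonally to the slopes of the current map, so that the costs add in squares. The main step is to keep these slopes locally close to a $q$-dimensional subspace. This step is related in spirit to the perturbations of Lipschitz maps in [Bat20]. Our use of the Local Lemma follows [NN12], and the idea of first bounding overlaps and then resolving them follows [GG12].

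**The Laakso Graph:** A footnote in [Nei16] suggests that the third dimension may be unnecessary. We confirm this in Section 7.

**Theorem 4.** *For $m\ge1$, the level-$m$ Laakso graph embeds into $\ell_2^2$ with distortion $O(\sqrt m)$.*

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. Except in Sections 3, 6 and 7, $X$ is as in Theorem 3, and $C,c>0$ are constants that depend only on $A,s,\sigma,q,N$. Subscripts such as $C_K$ indicate further dependence. An $r$-net is a set of points more than $r$ apart whose $r$-balls cover $X$. A ball of radius $R\ge r$ contains at most $C(R/r)^s$ of its points.

We use the Lovász Local Lemma in this form. If each of finitely many events has probability at most $P$ and is mutually independent of all but at most $\Delta$ others, and $eP(\Delta+1)\le1$, then with positive probability none occurs.

### 2.1 Partitions

Call a partition of $X$ an *$\ell$-partition* if its sets have diameter at most $\ell$ and each ball of radius $10\ell$ meets at most $C$ of them. We fix a center $x_U$ in each set $U$.

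**Lemma 1.** *Let $\ell>0$.*

1. *For $0<h\le1/4$ there is an $\ell$-partition in which each $\partial_{h\ell}U$ is covered by $Ch^{-\sigma}$ balls of radius $h\ell$.*
2. *There is an $\ell$-partition, colored by $0,\dots,q$, in which distinct sets of one color are more than $h_0\ell$ apart. Here $h_0\in(0,1/4]$ is a constant.*

*Proof.* Take an $\ell/4$-net $(x_j)$ and cuts $B(x_j,\ell/4)\subseteq U_j\subseteq B(x_j,\ell/2)$ for $r=h\ell$. Form the sets $U_j\setminus\bigcup_{i<j}U_i$. The boundary of each lies in the boundaries of at most $C$ cuts, which proves the first part.

For the second part we cut repeatedly, as in [Pap20]. Let $X_1$ be the union of the boundaries of the sets just formed, and give color $0$ to these sets with $X_1$ removed. Suppose that, in each ball of radius $\ell$, the set $X_i$ is covered by $M_i$ balls of radius $h\ell$. We may take $M_1=Ch^{-\sigma}$. By averaging, there are $\rho_j\in[\ell/4,\ell/2]$ such that the annulus $\{|d(\cdot,x_j)-\rho_j|\le h\ell\}$ meets at most $16hM_i$ of these balls. Let $X_{i+1}$ be the part of $X_i$ in these annuli. Partition $X_i\setminus X_{i+1}$ by the first ball $B(x_j,\rho_j)$ containing each point, and use color $i$.

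Sets of one color are more than $h\ell$ apart, and $M_{i+1}\le ChM_i$. For a small constant $h=h_0$ we get $M_{q+1}\le Ch^{q-\sigma}<1$, so $X_{q+1}$ is empty. ☐

### 2.2 Slopes, Widths and Energy

For $B\subseteq X$, let $\mathcal M(B)$ be the convex hull of $0$ and the signed measures $(\delta_y-\delta_z)/d(y,z)$ with $y\ne z\in B$. A map $f:X\to\mathbb R^N$ acts linearly on measures. The vectors $f(\mu)$, $\mu\in\mathcal M(B)$, are the *slopes* of $f$ on $B$. They form a symmetric convex set $E(f,B)$. Their largest norm, written $\|f\|$, is the Lipschitz constant of $f$ on $B$.

The *widths* of $f$, or Gelfand numbers, are
$$\omega_i(f,B)=\inf_F\ \max\{|f(\mu)|:\mu\in\mathcal M(B)\cap F\},$$
where $F$ ranges over subspaces of codimension less than $i$ in the span of $\mathcal M(B)$. If all slopes lie within $\theta$ of a subspace $L$ of dimension $i-1$, then $\omega_i\le\theta$: take $F=f^{-1}(L^\perp)$.

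By John's theorem, $E(f,B)$ lies between an ellipsoid with semi-axes $a_1\ge\dots\ge a_N\ge0$ and its $\sqrt N$-dilate. Every $F$ contains a combination of preimages of the first $i$ semi-axes whose coefficients have absolute sum one. Hence
$$a_i/\sqrt N\le\omega_i\le\sqrt N a_i .\tag{1}$$
In particular, all slopes lie within $N\omega_{q+1}$ of some $q$-dimensional subspace.

Let $f_\mu$ denote $f$ followed by the projection onto $f(\mu)^\perp$. Define $\Phi$ by recursion on the dimension of $E(f,B)$. It is zero if all slopes vanish, and otherwise
$$\Phi(f,B)=\sup\Big\{|f(\mu)|^2+\tfrac13\Phi(f_\mu,B):\ \mu\in\mathcal M(B),\ f(\mu)\ne0\Big\}.$$
By induction, $\|f\|^2\le\Phi\le\frac32(1-3^{-N})\|f\|^2$. So the supremum may be restricted to $|f(\mu)|^2\ge\|f\|^2/2$. The *energy* is
$$\mathcal E(f,B)=\Phi(f,B)+\sum_{i=1}^N\omega_i(f,B)^2 .$$
Neither $\Phi$ nor any $\omega_i$ increases when $B$ shrinks. The next lemma shows that $\Phi$ detects the shortening of any one slope.

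**Lemma 2.** *Let $G(\mu)=|f(\mu)|^2-|g(\mu)|^2$. Suppose $G\ge-e$ on $\mathcal M(B)$, and let $D=\max_{\mathcal M(B)}G$. Then, on $B$,*
$$\omega_i(g)^2\le\omega_i(f)^2+e,\qquad \Phi(g)\le\Phi(f)+Ce-cD .$$

*Proof.* The first bound is immediate. For the second, induct on the dimension of $E(f,B)$. Note that $0\le D\le\|f\|^2$, and that the claim is clear if $\|f\|=0$ or $\|g\|=0$. Fix $\mu$ with $|g(\mu)|^2\ge\|g\|^2/2$.

If $|f(\mu)|<\|f\|/2$, then $\|g\|^2\le\|f\|^2/2+2e$. Thus $\Phi(g)\le\frac34\|f\|^2+3e\le\Phi(f)-D/4+3e$, and we are done.

Otherwise, for each $\nu\in\mathcal M(B)$ we have $f_\mu(\nu)=f(\nu-\beta\mu)$ for some $|\beta|\le2$. Therefore
$$|f_\mu(\nu)|^2-|g_\mu(\nu)|^2\ge G(\nu-\beta\mu)\ge-9e .$$
When $G(\nu)=D$, the identity $2G(\nu-\beta\mu)+2\beta^2G(\mu)=G(\nu)+G(\nu-2\beta\mu)$ gives
$$G(\nu-\beta\mu)\ge D/2-13e-4(G(\mu)+e).$$
Apply the induction hypothesis to $f_\mu,g_\mu$, with constants $C'$ and $c'\le1/2$. It gives
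$$|g(\mu)|^2+\tfrac13\Phi(g_\mu)\le\Phi(f)-G(\mu)+\tfrac{4c'}3(G(\mu)+e)+Ce-\tfrac{c'}6D\le\Phi(f)+(C+1)e-\tfrac{c'}6D .$$
Take the supremum over $\mu$. ☐

### 2.3 Two Facts from Convexity

**Lemma 3.** *Let $Z\subset\mathbb R^q$ have $M\ge1$ points, and let $h>0$. There is a smooth convex function $\varphi$ with $|\nabla\varphi|\le ChM^{1/q}$ everywhere and $\Delta\varphi\ge1$ within distance $3h$ of $Z$. Its second and third derivatives are bounded in terms of $h,M,q$.*

*Proof.* By [AHA98], there are numbers $b_z$ such that the unit ball splits into $M$ cells of equal volume according to which $z\in Z$ maximizes $\langle y,z\rangle-b_z$. The function
$$\psi(x)=\max_{|y|\le1}\big[\langle x,y\rangle-\max_{z\in Z}(\langle y,z\rangle-b_z)\big]$$
is convex and 1-Lipschitz, and every point in the cell of $z$ is a subgradient of $\psi$ at $z$. That cell contains points $y,y'$ with $|y-y'|\ge M^{-1/q}$. Hence $\psi(z+v)+\psi(z-v)-2\psi(z)\ge|\langle v,y-y'\rangle|$.

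By convexity and the divergence theorem, the measure $\Delta\psi$ has mass at least $ch^{q-1}M^{-1/q}$ in $B(z,h)$. Convolve $\psi$ with a smooth probability density at scale $h$ that is at least $ch^{-q}$ on $B(0,4h)$. Then multiply by $ChM^{1/q}$. ☐

**Lemma 4.** *Let $\xi$ be uniform in a convex body $\mathcal A\subset\mathbb R^N$ that contains the centered ball of radius $a$ in a $p$-dimensional subspace. Let $\Pi$ be the projection onto that subspace. Then $\Pr[|\Pi\xi-v|\le b]\le C(b/a)^p$ for all $v$ and all $b>0$.*

*Proof.* Let $S\subseteq\mathcal A$ be the event. The ball contains at least $(a/3b)^p$ points $z$ that are pairwise $3b$ apart. The sets $(S+z)/2$ are disjoint, lie in $\mathcal A$, and have volume $2^{-N}\operatorname{vol}S$. ☐

## 3 Small Cuts in Graphs

Theorem 1 follows from Theorem 3 and the next lemma, with $q=1$ for bounded treewidth and $q=2$ for planar graphs.

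**Lemma 5.** *A metric of growth exponent $s\ge1$ has cut exponent $s-1$. If it is the metric of a graph of treewidth at most $k$, it has cut exponent $0$. If it is the metric of a planar graph, it has cut exponent $1$. The constants depend only on $A,s,k$.*

*Proof.* For the first claim, cover $B(x,3R)$ by $O((R/r)^s)$ balls of radius $r$, and let $U=B(x,\rho)$ with $\rho$ uniform in $[R,2R]$. Each covering ball meets $\partial_rU$ with probability at most $4r/R$.

For graphs, put $a=R/(100(k+2))$, with $k=0$ in the planar case. If $r>a$, take $U=B(x,R)$. So assume $r\le a$. A *crossing* is a path that starts in $B(x,R)$, uses edges of length at most $a$, and stops at its first vertex outside $B(x,2R)$.

Suppose that a vertex set $Z$ meets all crossings. Let $U$ consist of $B(x,R)$ and all vertices reachable from $B(x,R)\setminus Z$ by such edges while avoiding $Z$. Then $U\subseteq B(x,2R)$. Every edge of length at most $a$ that leaves $U$ has an endpoint in $Z$, so $\partial_rU$ lies within distance $r$ of $Z$. It remains to find a small $Z$.

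*Bounded treewidth.* Fix an $a$-net. For each $i=1,\dots,k+2$, a crossing has a vertex whose distance from $x$ is in $[R+10ia,R+10ia+a]$. So it meets a ball $B_i$ of radius $a$ around a net point. These $k+2$ balls are disjoint and connected, and the sequence $(B_i)$ has only $O(1)$ possibilities.

Suppose that $k+2$ disjoint crossings $P_j$ share a sequence. The connected sets $P_j\cup B_i$ pairwise intersect, so one bag of any tree decomposition meets all of them. But a set of $k+1$ vertices misses some $P_j$ and some $B_i$. Thus there are only $O(1)$ disjoint crossings, and Menger's theorem gives $|Z|=O(1)$.

*Planar graphs.* Call the $M=O(1)$ points of an $a$-net in $B(x,3R)$ *roots*. Let $H$ be the subgraph induced by the vertices within distance $a$ of a root, and take a shortest path forest from the roots in $H$. A *root path* joins a vertex to its root in this forest. Each crossing lies in $H$ and meets at least three trees.

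Consider a family of crossings such that no root path meets two of them. We claim that it has at most $M+2M^3$ members. Discard the at most $M$ crossings that contain a root. In each tree, the vertices whose root paths avoid the remaining crossings form a connected set. This set is adjacent to every remaining crossing that meets the tree. Three crossings meeting the same three trees would therefore give a $K_{3,3}$ minor, and the claim follows.

Triangulate $H$ and extend the forest to a spanning tree, rooted at one of the roots. A triangulation with a rooted spanning tree has a tree decomposition whose bags are the unions of the three tree paths from the corners of a face to the root (see [Epp00]). Add to all bags the root paths from the endpoints of the $M-1$ new tree edges. Each bag is now a union of $O(M)$ root paths.

The bags that meet a given crossing form a subtree. If two such subtrees are disjoint, then no root path meets both crossings, since a bag contains the root path of each of its vertices. For subtrees of a tree, the packing and hitting numbers are equal. Hence $M+2M^3$ bags meet all crossings. So $Z$ is a union of $O(1)$ paths of length at most $a$, and its $r$-neighborhood is covered by $O(R/r)$ balls of radius $r$. ☐

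## 4 Flattening a Map

Let $f:X\to\mathbb R^N$ and $\theta:X\to(0,\infty)$. The pair $(f,\theta)$ is *$R$-flat* if, for every $x$,
$$\omega_{q+1}(f,B(x,R))\le\theta(x)\qquad\text{and}\qquad\theta(y)\le2\theta(x)\ \text{ for all }y\in B(x,R).$$
This property persists when $R$ decreases. The next lemma says that at a smaller scale we can, near every point, either reduce $\theta$ or save much energy. It is essential that $C_1$ does not depend on $K$.

**Lemma 6.** *There is a constant $C_1$ such that for each $K\ge1$ there are $\kappa=c_K<1$ and $\Lambda=C_K$ with the following property. For every $R$-flat pair $(f,\theta)$ there is a $\kappa R$-flat pair $(g,\vartheta)$ such that, for all $x$:*

1. *$\theta(x)/\sqrt K\le\vartheta(x)\le C_1\theta(x)$ and $|g(x)-f(x)|\le\theta(x)R$.*
2. *$g-f$ is $\Lambda\theta(x)$-Lipschitz on $B(x,\kappa R)$.*
3. *$\mathcal E(g,B(x,\kappa R))+K\vartheta(x)^2\le\mathcal E(f,B(x,R))+C_1\theta(x)^2$.*

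### 4.1 Construction

We build maps $f=f_0,\dots,f_T$ by steps of size $\gamma$. The parameters are chosen in the following order: first $\tau=T\gamma$, large in terms of $K$; then a small $h$; then small $\gamma$ and $\rho\le h/20$. Constants $C_h$ may depend on both $K$ and $h$.

Let $\ell_t=\rho^tR/100$. The *cells* of time $t$ are the sets of an $\ell_t$-partition from Lemma 1(1). Put $B_U=B(x_U,10\ell_t)$. The *parent* of a cell is the cell of the preceding time that contains its center, so $B_U$ shrinks along each line of descent. Let $U_0$ be the time-zero ancestor of $U$, and put $\theta_U=\theta(x_{U_0})$.

A cell $U$ of time $t$ is *retired* if its parent is retired or if
$$\mathcal E(f_t,B_U)+K\omega_{q+1}(f_t,B_U)^2\le\mathcal E(f,B_{U_0})+C_0\theta_U^2,\tag{2}$$
where $C_0$ is a constant fixed below. Otherwise it is *live*. Each cell with no retired proper ancestor will carry a positive definite matrix $P=P_U$ such that
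$$|w|^2+w^\top Pw\le|f(\mu)|^2+(N+t/T)\theta_U^2\qquad\text{for all }\mu\in\mathcal M(B_U),\ w=f_t(\mu).\tag{3}$$
At time zero, let $P$ be diagonal in the axes of the John ellipsoid of $E(f,B_U)$, with entries $p_i^0=\theta_U^2/\max\{a_i,\theta_U\}^2$. Then (3) holds. We measure progress by
$$\mathcal V(P)=\ln\det(I+P^{-1}).$$

**Claim 7.** *For a suitable $C_0$, every live cell $U$ has the following properties. Its slopes satisfy $w^\top Pw\le C_K\theta_U^2$. The $q+1$ smallest eigenvalues of $P$ are at most $C_K$. Finally, $\mathcal V(P)\ge\mathcal V(P_{U_0})-C_K$.*

*Proof.* Normalize $\theta_U=1$, and write $\omega_i=\omega_i(f_t,B_U)$. By (3) and Lemma 2, the numbers $\Delta_i=\omega_i(f,B_{U_0})^2+N+1-\omega_i^2$ are nonnegative. Moreover, for a constant $C_0$,
$$\mathcal E(f_t,B_U)\le\mathcal E(f,B_{U_0})+C_0-1-c\max_w w^\top Pw-\sum_i\Delta_i .$$
Since (2) fails,
$$1+c\max_w w^\top Pw+\sum_i\Delta_i<K\omega_{q+1}^2\le K(N+2).$$
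This proves the first property. Together with (1), it gives for $i\le q+1$
$$\omega_i^2\ge\max\{1/K,\ a_i^2/N-C_K\}\ge c_K/p_i^0 .$$
Let $p_1\le\dots\le p_N$ be the eigenvalues of $P$. The first property implies $\omega_i^2\le C_K/p_i$. Hence $p_i\le C_Kp_i^0\le C_K$ for $i\le q+1$. For $i>q+1$, flatness and (1) give $p_i^0\ge1/N$. The bound on $\mathcal V$ follows. ☐

Fix a live cell $U$ of time $t<T$, and write $\ell=\ell_t$. Put $S=(I+P)^{-1}$ and $Q=I-S$. Then $Q\preceq P$, $Q\preceq I$ and $\mathcal V(P)=-\ln\det Q$. Use an eigenbasis $e_1,\dots,e_N$ of $P$, ordered by increasing eigenvalue, and define
$$u(x)=\frac{Q^{1/2}(f_t(x)-f_t(x_U))}{\theta_U\ell},\qquad\bar u=(u_1,\dots,u_q).$$
By Claim 7, $u$ is $C_K/\ell$-Lipschitz on $B_U$. So $\bar u(\partial_{h\ell}U)$ lies within $h'=C_Kh$ of a nonempty set $Z\subset\mathbb R^q$ of at most $Ch^{-\sigma}$ points.

Choose a smooth $\zeta:\mathbb R^q\to[0,1]$ that is $0$ within $h'$ of $Z$ and $1$ beyond distance $3h'$, with first and second derivatives at most $C_h$. Let $\varphi$ be given by Lemma 3 for $Z$ and $h'$. Then
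$$\zeta+\Delta\varphi\ge1,\qquad|\nabla\varphi|\le C_Kh^{1-\sigma/q}.\tag{4}$$
Let $\chi_U:X\to[0,1]$ be $1/\ell$-Lipschitz, equal to $1$ on $B(x_U,2\ell)$ and $0$ outside $B(x_U,3\ell)$. Set
$$\phi_U=-\theta_U\ell\,Q^{1/2}\big[\mathbf 1_U\,\zeta(\bar u)\,u_{q+1}e_{q+1}+\chi_U\nabla\varphi(\bar u)\big],\qquad f_{t+1}=f_t+\gamma\sum_{U\text{ live}}\phi_U .$$
The first term contracts coordinate $q+1$ and vanishes near the boundary of $U$. The second contracts other coordinates where the first is switched off.

### 4.2 Analysis

Let $U'$ be a child of a cell $U$, live or retired, and normalize $\theta_U=1$. At most $C$ maps $\phi_V$ are nonzero on $B_{U'}$. For each of them $B_{U'}\subseteq B_V$, and $\theta_V\le2$ by flatness.

For $V\ne U$ we have $B_{U'}\cap V\subseteq\partial_{h\ell}V$, so the first term of $\phi_V$ vanishes on $B_{U'}$. Also $B_{U'}\setminus U\subseteq\partial_{h\ell}U$, so the factor $\mathbf 1_U$ can be dropped on $B_{U'}$, where $\chi_U=1$.

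Fix $\mu\in\mathcal M(B_{U'})$ and let $w=f_t(\mu)$. Taylor expansion at $x_{U'}$ gives
$$f_{t+1}(\mu)=w+\gamma Ww-\gamma\Gamma w+\gamma v_0 ,$$
where the terms are as follows.

- If $U$ is retired, $W=0$. Otherwise $W=-Q^{1/2}HQ^{1/2}$, where $H$ is the Jacobian of $u\mapsto\zeta(\bar u)u_{q+1}e_{q+1}+\nabla\varphi(\bar u)$ at $u(x_{U'})$. The diagonal entries of $H$ are nonnegative and vanish after position $q+1$. By (4), their sum is at least $1$.
- $\Gamma$ is the sum over live $V\ne U$ of $\chi_VQ_V^{1/2}(D^2\varphi_V)Q_V^{1/2}$, evaluated at $x_{U'}$. It is positive semidefinite.
- $v_0$ is a sum of at most $C$ vectors $Q_V^{1/2}z$ with $|z|\le C_Kh^{1-\sigma/q}+C_h\rho$. The two errors come from the variation of $\chi_V$ and from the Taylor remainder.

Claim 7 gives $|Q_V^{1/2}w|\le C_K$ for each live $V$ involved. In particular, $|Ww|$, $|\Gamma w|$ and $\|\Gamma\|$ are at most $C_h$. With $J=(I-\gamma\Gamma)(I+\gamma W)$, we obtain
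$$f_{t+1}(\mu)=Jw+v,\qquad|v|,\ |\langle v,Jw\rangle|\le\gamma\delta,\qquad\delta=C_Kh^{1-\sigma/q}+C_h(\rho+\gamma).\tag{5}$$
Here $v=\gamma v_0+\gamma^2\Gamma Ww$, and we used $\langle\Gamma Ww,w\rangle=\langle Ww,\Gamma w\rangle$. Since $\sigma<q$, our order of choices makes $\delta$ as small as we wish in terms of $K$ and $\tau$.

Suppose first that $U$ is live. Let $S_1=(I+\gamma W)S(I+\gamma W)^\top$. As $S$ and $Q$ commute,
$$I-S_1=Q^{1/2}\big[I+\gamma(HS+SH^\top)-\gamma^2HQSH^\top\big]Q^{1/2}.$$
By Claim 7, $\operatorname{tr}(HS)\ge2c_1$ for some $c_1=c_K>0$. For small $\gamma$ we thus have $0\prec S_1\prec I$ and $\ln\det(I-S_1)\ge\ln\det Q+2c_1\gamma$. The matrix $I-\gamma\Gamma$ is an invertible contraction, so the ordered eigenvalues of $S_2=JSJ^\top$ are at most those of $S_1$. Define
$$P_2=S_2^{-1}-I,\qquad P_{U'}=(P_2^{-1}+\lambda I)^{-1},\qquad\lambda=c_1\gamma/N .$$
Then
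$$\mathcal V(P_{U'})\le\mathcal V(P_2)+N\lambda\le\mathcal V(P)-c_1\gamma .\tag{6}$$
For positive definite $Y,Y'$ one has $(a+b)^\top(Y+Y')^{-1}(a+b)\le a^\top Y^{-1}a+b^\top Y'^{-1}b$. So $w'=Jw+v$ satisfies
$$|w'|^2+w'^\top P_{U'}w'\le(Jw)^\top S_2^{-1}(Jw)+3\gamma\delta+\gamma^2\delta^2/\lambda\le|w|^2+w^\top Pw+C_K\gamma\delta .$$
We choose $\delta$ so that the last term is at most $1/T$. This proves (3) for $U'$.

If instead $U$ is retired, then $J$ is a contraction. So (5) gives $|w'|^2\le|w|^2+3\gamma\delta\le|w|^2+1/(KT)$.

By (6) and Claim 7, every cell of time $T$ is retired once $\tau$ is large enough. Consider its first retired ancestor, which satisfies both (2) and (3). The later steps add at most $\theta_U^2/K$ to squared slopes. Put $g=f_T$, and note that $B(x,2\ell_T)\subseteq B_U\subseteq B_{U_0}\subseteq B(x,R)$ for $x$ in a cell $U$ of time $T$. Lemma 2 gives, for $B=B(x,2\ell_T)$,
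$$\mathcal E(g,B)+K\omega_{q+1}(g,B)^2\le\mathcal E(f,B(x,R))+C\theta(x)^2,\qquad\omega_{q+1}(g,B)\le C\theta(x).\tag{7}$$
Summing over the steps, $g-f$ is $C_h\tau\theta(x)$-Lipschitz on $B$, and $|g(x)-f(x)|\le C_K\gamma\theta(x)R\le\theta(x)R$. Finally, define
$$\vartheta(x)=\max\Big\{\frac{\theta(x)}{\sqrt K},\ \max_y\Big(1-\frac{d(x,y)}{\ell_T}\Big)_+\omega_{q+1}(g,B(y,\ell_T))\Big\}.$$
The inner maximum lies between $\omega_{q+1}(g,B(x,\ell_T))$ and $\omega_{q+1}(g,B(x,2\ell_T))$. Over a distance $\kappa R=c\ell_T/\sqrt K$ it changes by at most $\theta(x)/\sqrt K$. So $(g,\vartheta)$ is $\kappa R$-flat, and (7) completes the proof of Lemma 6. ☐

## 5 Embedding Metrics with Small Cuts

We prove Theorem 3 by repeating the following step.

**Lemma 8.** *There are constants $\beta>0$ and $C_3\ge2$ such that the following holds for all sufficiently small $\eta$. For every $R$-flat pair $(f,\theta)$ there is an $\eta R$-flat pair $(f',\theta')$ such that, for all $x$:*

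1. *$\theta'(x)\le C_3\theta(x)$ and $|f'(x)-f(x)|\le\eta^\beta\theta(x)R$.*
2. *$\mathcal E(f',B(x,\eta R))+C_1\theta'(x)^2\le\mathcal E(f,B(x,R))+C_1\theta(x)^2$.*
3. *$|f'(x)-f'(y)|\ge\eta^{1+\beta/2}\theta(x)R$ whenever $\eta R/10\le d(x,y)\le R/10$.*

### 5.1 Construction at One Scale

Let $p=N-q>s$, and fix $\alpha=1-2\beta\in(0,1)$ with $\alpha^2p>s$. Apply Lemma 6 at scale $\eta^{2\beta}R$, with a constant $K$ to be fixed below. We obtain an $\ell$-flat pair $(g,\vartheta)$, where $\ell=\kappa\eta^{2\beta}R$. Put $r=\eta R/100$, so that $\ell/r=100\kappa\eta^{-\alpha}$ is large. The *pieces* are the sets of a colored $r$-partition from Lemma 1(2). Define
$$\mathcal A(x,t)=\{v:\ |v|\le\vartheta(x),\ \ |\langle v,w\rangle|\le\vartheta(x)^2\text{ for all }w\in E(g,B(x,t))\}.$$
Call a map *gentle* if, for every $x$, its slopes on $B(x,\ell/10)$ lie in $C\mathcal A(x,\ell/10)$, with $C$ independent of $K$ and $\eta$. Note that $\mathcal A(y,\ell/2)\subseteq4\mathcal A(x,\ell/10)$ when $d(x,y)\le\ell/4$. We add three gentle maps to $g$.

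**Spreading.** For each $j\ge0$ with $t=2^jr\le\ell/20$, take a $t$-net. For each net point $y$, take a $1/t$-Lipschitz function $\psi_{j,y}:X\to[0,1]$ that is $1$ on $B(y,t)$ and $0$ outside $B(y,2t)$. Choose $\xi_{j,y}$ independently and uniformly in $\mathcal A(y,\ell/2)$, and set
$$g_0=g+\sum_{j,y}r2^{\alpha j}\psi_{j,y}\,\xi_{j,y}.$$
Level $j$ has slopes in $C2^{(\alpha-1)j}\mathcal A(x,\ell/10)$ on $B(x,\ell/10)$. So $g_0-g$ is gentle. Also $|g_0-g|\le C\vartheta\ell$.

**Rounding.** For a piece $U$, now let $\chi_U=(1-3d(\cdot,U)/(h_0r))_+$. These functions have disjoint supports within each color. Let $\Pi_U$ be an orthogonal projection of rank $p$ with $|\Pi_Uw|\le N\vartheta(x_U)$ on $E(g,B(x_U,\ell))$. For $i=0,\dots,q$, set
$$g_{i+1}=g_i-\sum_{U\text{ of color }i}\chi_U\,\Pi_U(g_i-g_i(x_U)).$$
If $g_i-g$ is gentle, then $\Pi_Ug_i$ is $C\vartheta(x_U)$-Lipschitz on $B(x_U,\ell/10)$. The summand for $U$ is then $C\vartheta(x_U)$-Lipschitz, has norm at most $C\vartheta(x_U)r$, and takes values in the range of $\Pi_U$. Vectors of norm $\vartheta(x_U)$ in that range lie in $N\mathcal A(x_U,\ell)$. Hence $g_{i+1}-g$ is gentle.

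**Shifting.** Choose $\xi_U$ independently and uniformly in $\mathcal A(x_U,\ell/2)$, and set
$$f'=g_{q+1}+r\sum_U\chi_U\xi_U .$$

For every outcome, $f'-g$ is gentle and $|f'-g_0|\le C_4\theta r$ for a constant $C_4$. On $B=B(x,\eta R)$, squared slopes of $f'$ exceed those of $g$ by at most $C\vartheta(x)^2$. Lemma 2 gives a constant $C_2$, independent of $K$ and $\eta$, with
$$\mathcal E(f',B)\le\mathcal E(g,B)+C_2\vartheta(x)^2,\qquad\omega_{q+1}(f',B)^2\le C_2\vartheta(x)^2 .$$
Take $\theta'=\sqrt{C_2}\,\vartheta$ and $K=C_2+C_1C_2$. Flatness and the first two conclusions of Lemma 8 now follow from Lemma 6, for small $\eta$.

### 5.2 Analysis at One Scale

From here on, $K$ is a constant. Two pieces $U,U'$ *conflict* if $d(U,U')\le R/10$ and their images under $g_0$ are within $(4C_4+1)r\max\{\theta(x_U),\theta(x_{U'})\}$ of each other.

Fix $U$, and write $\theta=\theta(x_U)$. There is a $q$-dimensional subspace $F$ within $N\theta$ of all slopes of $f$ on $B(x_U,R)$. By Lemma 6(2),
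$$E(g,B(y,\ell))\text{ lies within }C\theta\text{ of }F\qquad\text{for all }y\in B(x_U,R/2).\tag{8}$$

**Claim 9.** *For any fixed $\beta'>0$ and all small $\eta$, the vectors $\xi_{j,y}$ can be chosen so that each piece has at most $\eta^{-\beta'}$ conflicts.*

*Proof.* Let $\Pi$ project onto $F^\perp$, and let $x_0=x_U$. By (8), each body $\mathcal A(y,\ell/2)$ with $y\in B(x_0,R/2)$ contains a ball of radius $c\theta$ in $F^\perp$. Also $\Pi g_0$ varies by at most $C\theta r$ on each nearby piece. So the number of conflicts of $U$ is at most the number $\Delta$ of centers $x\in B(x_0,R/4)$ with
$$|\Pi(g_0(x)-g_0(x_0))|\le C\theta r .\tag{9}$$

Consider any such centers $x_1,\dots,x_M$, and let $d_i=d(x_i,\{x_0,\dots,x_{i-1}\})$. If $d_i\ge4r$, take the largest $j$ with $2^jr\le\min\{d_i/4,\ell/20\}$. Some $\psi_{j,y}$ is $1$ at $x_i$ and vanishes at $x_0,\dots,x_{i-1}$. Condition on all vectors other than those just selected, and reveal the selected ones in order of $i$. Whether (9) holds at $x_i$ does not depend on the later ones. By Lemma 4, the probability that (9) holds at all of $x_1,\dots,x_M$ is at most
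$$\prod_{i=1}^MC\big(1+\min\{d_i,\ell\}/r\big)^{-\alpha p}.$$
For fixed $x_0,\dots,x_{i-1}$, the sum of the $i$-th factor over $x_i$ is at most
$$Ci\Big(\sum_{j\ge0}2^{j(s-\alpha p)}+(R/r)^s(r/\ell)^{\alpha p}\Big)\le Ci,$$
because $\alpha^2p>s$. Hence $\mathbb E\Delta^M\le C_M$, and $\Pr[\Delta>\eta^{-\beta'}]\le C_M\eta^{M\beta'}$.

This event depends only on vectors whose functions $\psi_{j,y}$ are nonzero somewhere on $B(x_U,R/4)$. It therefore shares variables with at most $C\eta^{-s}$ of the other events. Take $M>(s+1)/\beta'$ and apply the Local Lemma. ☐

Now fix $g_0$, and hence $g_{q+1}$. Let $\nu=N-4q$ under the first hypothesis of Theorem 3, and $\nu=N-2-s$ under the second. In both cases $\nu>0$.

**Claim 10.** *Let $r<d(U,U')\le R/10$ and $0<b<1$. Over the shifts, the probability that $f'(U)$ and $f'(U')$ come within $b\theta r$ of each other is at most $Cb^\nu$.*

*Proof.* For $x\in U$, the vector $(\chi_V(x))_V$ has $\chi_U(x)=1$. It has at most $q$ other nonzero entries, which belong to at most $C$ possible pieces. So $U$ splits into $Cb^{-q}$ *classes*, on each of which every entry varies by at most $b$.

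Fix a class, and freeze the functions $\chi_V$ at their values at one of its points. The rounding then becomes an affine map applied to $g_0(x)$. Its linear part $M$ is a product of contractions $I-\chi_V\Pi_V$. One factor is $I-\Pi_U$, so the range of $M$ lies in a $q$-dimensional subspace $L$. Freezing changes each rounding step by at most $Cb\theta r$, and the later steps do not expand this error. The shift also varies by at most $Cb\theta r$ on the class. Thus $f'$ maps the class to within $Cb\theta r$ of a translate of $L$.

For $w\in E(g,B(x_U,\ell/2))$, telescoping gives $|w-Mw|\le\sum_V|\Pi_Vw|\le C\theta$. Hence $\mathcal A(x_U,\ell/2)$ contains a ball of radius $c\theta$ in $L^\perp$.

Treat $U'$ in the same way. Given a class in each piece, with subspaces $L$ and $L'$, let $\Pi$ project onto $(L+L')^\perp$, which has dimension at least $N-2q$. If the images of the classes come within $b\theta r$, then fixed representatives $x,y$ satisfy $|\Pi(f'(x)-f'(y))|\le Cb\theta r$. The vector $\xi_U$ enters $f'(x)-f'(y)$ with coefficient $r$. By Lemma 4, this event has probability at most $Cb^{N-2q}$. A union bound over the $Cb^{-2q}$ pairs of classes gives $Cb^{N-4q}$.

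When $q=1$ there is a second bound. Put $E=E(g,B(x_U,\ell/2))$, and define $E'$ likewise for $U'$. Exchanging the pieces if necessary, assume that the longest vector $w$ of $E\cup E'$ lies in $E$. By (8), $E$ and $E'$ are within $C\theta$ of the line $F$. So every vector in $E'$ is within $C\theta$ of a multiple $\lambda w$ with $|\lambda|\le2$. Since $w$ is within $C\theta$ of $L$, so is all of $E'$.

The projection of $f'$ onto $L^\perp$ is therefore $C\theta$-Lipschitz on $U'$. Split $U'$ into $Cb^{-s}$ sets of diameter at most $br$, and use these in place of its classes, projecting onto $L^\perp$. The resulting bound is $Cb^{N-1}b^{-1}b^{-s}$. ☐

Take $b=\eta^{\beta/3}$, and use Claim 9 with $\beta'=\beta\nu/6$. Consider the events of Claim 10 for conflicting pairs. Each has probability at most $C\eta^{2\beta'}$ and depends on at most $C$ shifts. Each shift affects at most $C\eta^{-\beta'}$ events. By the Local Lemma, all of them can be avoided.

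Pieces within distance $R/10$ that do not conflict have $f'$-images at least $\theta r$ apart, by the definition of $C_4$. Points with $d(x,y)\ge\eta R/10$ lie in pieces at least $8r$ apart. The third conclusion of Lemma 8 follows for small $\eta$. ☐

### 5.3 Expansion and Contraction Bounds

Fix $\eta$ as in Lemma 8, small enough that $C_3\eta\le1/2$ and $12C_3\eta^{\beta/2}\le1$. Let $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le1/2$ is a constant with $\eta^{-\epsilon_0}\le2$. Scale $X$ to have diameter $1/10$, and put $R_k=\eta^k$.

Start from $f_0=0$ and $\theta_0=1$. Given an $R_k$-flat pair $(f_k,\theta_k)$, apply Lemma 8 and set $f_{k+1}=f_k'$ and $\theta_{k+1}=\max\{\theta_k',R_{k+1}^{-\epsilon}\}$. The new pair is $R_{k+1}$-flat, and $\theta_{k+1}\le C_3\theta_k$. By induction,
$$\mathcal E(f_k,B(x,R_k))+C_1\theta_k(x)^2\le C_1\sum_{i\le k}R_i^{-2\epsilon}\le CR_k^{-2\epsilon}/\epsilon .\tag{10}$$
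The maps converge to a map $f_\infty$ with $|f_\infty-f_k|\le2\eta^\beta\theta_kR_k$.

Let $R_{k+1}/10<d(x,y)\le R_k/10$. By (10),
$$|f_\infty(x)-f_\infty(y)|\le C\epsilon^{-1/2}R_k^{1-\epsilon}.$$
By Lemma 8(3),
$$|f_\infty(x)-f_\infty(y)|\ge(\eta^{\beta/2}-6C_3\eta^\beta)\,\theta_k(x)R_{k+1}\ge cR_k^{1-\epsilon}.$$
Thus $(X,d^{1-\epsilon})$ embeds into $\ell_2^N$ with distortion $C/\sqrt\epsilon$.

### 5.4 Removing the Snowflake

The last step costs no dimensions. It uses the approximate additivity of $v\mapsto v\ln|v|$, familiar from [KP79].

**Lemma 11.** *For distinct $y_1,\dots,y_n\in\mathbb R^N$ and $0<\epsilon\le1/2$, there are $z_1,\dots,z_n\in\mathbb R^N$ such that, for $i\ne j$,*
$$\Big|\ln|z_i-z_j|-\frac{\ln|y_i-y_j|}{1-\epsilon}\Big|\le2\epsilon\sqrt N\ln n .$$

*Proof.* Let $\Omega(v)=v\ln|v|$. Suppose that at most $n$ nonzero vectors $v_i$ sum to zero, and let $S=\sum|v_i|$. The entropy bound gives
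$$\Big|\sum\Omega(v_i)\Big|=\Big|\sum v_i\ln(|v_i|/S)\Big|\le S\ln n .$$
For each coordinate $a$, give the arc $(i,j)$ the weight $\Omega_a(y_j-y_i)+|y_j-y_i|\ln n$. There are no negative cycles. Let $V_a(j)$ be the shortest path distance from $1$ to $j$. Comparing along both arcs between $i$ and $j$ yields
$$|V(j)-V(i)-\Omega(y_j-y_i)|\le\sqrt N\,|y_j-y_i|\ln n .$$
The vectors $V(i)$ depend continuously on the configuration, so the system $\dot y_i=V(i)$ has a local solution by Peano's theorem. Along it, $D=\ln|y_i-y_j|$ satisfies $|\dot D-D|\le\sqrt N\ln n$, while $y_1$ stays fixed. So the points neither collide nor escape in finite time, and the solution continues. Stop at time $\ln\frac1{1-\epsilon}$. ☐

Apply Lemma 11 to $f_\infty(X)$ with $\epsilon=\epsilon_0/\log_2n$. This embeds $(X,d)$ with distortion $C(C/\sqrt\epsilon)^{1/(1-\epsilon)}=O(\sqrt{\log n})$, and proves Theorem 3.

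## 6 Lower Bounds on the Dimension

We prove Theorem 2. As in [LP01], a recursive construction forces some gadget to be mapped almost tightly. We choose the gadget so that tightness squeezes a large set into a thin slab.

### 6.1 Construction

Fix $1\le\tau<s'<s$. Take two complete binary trees of depth $k$ and identify corresponding leaves, which have height $0$. Replace each edge between heights $i-1$ and $i$ by a path of $\lceil2^{i/\tau}\rceil$ unit edges. Call the result a *double tree*.

For the first part of the theorem, the gadget $H$ is one double tree. For the second part, let $\tau=1$ and take ten double trees. Identify their upper roots, and identify their lower roots. In each, join consecutive leaves by unit edges. Glue the ends of the ten resulting paths to form a subdivision of $K_5$.

In both cases, attach a pendant edge to each of the two roots, and call the free ends *poles*. The poles are at distance $L=\Theta(2^{k/\tau})$, and each leaf is at distance $L/2$ from both. Let $H_0$ be an edge, and obtain $H_{j+1}$ by replacing each edge of $H_j$ with a copy of $H$ between its poles. Given $m$, choose $k$ with $m\le L=O(m)$. The number $n$ of vertices of $H_m$ satisfies $m=\Omega(\log n/\log\log n)$. Degrees are bounded, because poles have degree one.

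A *block* of height $i$ is the part of a double tree between the two copies of a node of height $i$. The first gadget is series-parallel, and so is $H_m$. In the second gadget, a block attaches to the rest of the graph at four vertices. Bags holding these vertices for a block and its two sub-blocks, together with the roots, the poles and the five branch vertices, show that the treewidth is bounded. Subdividing edges and substituting gadgets preserve this bound.

In the second gadget, label each tree node by the average index of its leaves, and interpolate along the subdivided edges. This function is 1-Lipschitz within each double tree. So the attachment vertices of a block of height $i\ge1$ are $\Omega(2^i)$ apart. Also, leaves on disjoint edges of $K_5$ are $\Omega(L)$ apart, since a path between them visits a root or crosses a double tree from end to end.

**Claim 12.** *The graphs $H_m$ have growth exponent $s$, with a constant independent of $m$.*

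*Proof.* Consider $H$ first, with $1\le r\le R=O(L)$, $2^{i/\tau}\approx R$ and $2^{j/\tau}\approx r$. An $R$-ball meets $O(1)$ blocks of height $i$ and $O(1)$ subdivided edges above them. Indeed, degrees are bounded, and crossing any of these parts costs $\Omega(R)$.

A block of height $i$ consists of $2^{i-j}$ blocks of diameter $O(r)$ and, for each $j<l\le i$, of $O(2^{i-l})$ paths of length $O(2^{l/\tau})$. So the ball is covered by $O((i-j+1)2^{i-j})=O((R/r)^{s'})$ balls of radius $r$.

Copies of $H_j$ sit isometrically in $H_m$ and have diameter $O(L^j)$. For a constant $C_0$, let $L^j\le r\le R\le C_0L^{j+1}$ with $j<m$. An $R$-ball meets $O(1)$ copies of $H_{j+1}$, each within $O(L^j)$ of a copy of $H$ scaled by $L^j$. If $C_0$ is large enough, the ball is thus covered by $O((R/r)^{s'})$ balls of radius $C_0r$.

Chain this estimate through the radii $C_0L^j$. Each full step costs $O(L^{s'})\le L^s$ once $m$ is large, and the two partial steps lose only a constant factor. Radii below $C_0$ are handled by the degree bound. ☐

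### 6.2 Proof

Let $f:H_m\to\ell_2^N$ be non-contracting and $D$-Lipschitz. Let $\lambda_i\in[1,D]$ be the largest stretch of a pair of vertices that formed an edge of $H_i$. For some $i<m$ we have $\lambda_{i+1}\le\lambda_i+D/m$. Take an edge $ab$ of $H_i$ with stretch $\lambda_i$, and rescale so that the gadget replacing it has unit edges.

For each leaf $x$ of this gadget, $f(x)$ is within $\lambda_{i+1}L/2$ of both $f(a)$ and $f(b)$, which are $\lambda_iL$ apart. Place the origin at their midpoint, and write $f(x)=(t_x,y_x)\in\mathbb R\times\mathbb R^{N-1}$ with the first axis through $f(a)$ and $f(b)$. Then
$$|t_x|\le\frac{DL}{2m},\qquad|y_x|\le\frac{DL}{\sqrt m}.\tag{11}$$

For the first part, let $\rho=2DL/m$. Taking one leaf from each block of a suitable height gives $\Omega((L/\rho)^\tau)$ leaves that are pairwise $\rho$ apart. By (11), their points $y_x$ are pairwise $\rho/2$ apart and lie in a ball of radius $\rho\sqrt m/2$. Comparing volumes gives $(m/D)^\tau=O(m^{(N-1)/2})$, that is,
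$$D=\Omega\big(m^{1-(N-1)/(2\tau)}\big).$$
Choose $\tau$ close enough to $s$.

For the second part, $N=3$. Extend $x\mapsto y_x$ linearly along the edges between consecutive leaves. This is a continuous map from $K_5$ to the plane. By the van Kampen–Flores theorem, the images of two disjoint edges meet (see [Mat03]). So there are leaves $x,x'$ with $d(x,x')=\Omega(L)$ and $|y_x-y_{x'}|\le2D$. By (11),
$$\Omega(L)\le|f(x)-f(x')|\le2D+DL/m\le3DL/m .$$
Hence $D=\Omega(m)$, and Theorem 2 is proved.

## 7 The Laakso Graph in the Plane

The Laakso graph is built by replacing each edge $ab$, $m$ times over, with six edges $as,su,sv,ut,vt,tb$ of a quarter of its length. A *cell* is the subgraph that grows from an edge of some level. Its diameter is the length of that edge. We use a self-similar variant of the planar part of the embedding in [Nei16].

Let $\epsilon=1/(10\sqrt m)$, and map the initial edge to $[0,1]\subset\mathbb C$. Whenever $ab$ is replaced, use the similarity that sends $0,1$ to $f(a),f(b)$ to place
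$$s,\ t,\ u,\ v\qquad\text{at}\qquad\tfrac14,\ \ \tfrac34,\ \ \tfrac12+\tfrac{i\epsilon}4,\ \ \tfrac12-\tfrac{i\epsilon}4 .$$
Each edge of each level is stretched by a factor between $1$ and $(1+\epsilon^2)^{m/2}\le2$. So $f$ is 2-Lipschitz.

Attach to each cell the corresponding similar copy of the rhombus $\{x+iy:|y|\le\frac34\epsilon\min(x,1-x)\}$. In the coordinates of the parent, the rhombus of $su$ has vertices $\frac14$, $\frac12+\frac{i\epsilon}4$ and $\frac38\mp\frac{3\epsilon^2}{32}+i\epsilon(\frac18\pm\frac3{32})$. It therefore lies in the parent rhombus, and in the region
$$\tfrac14\le x\le\tfrac12,\qquad y\ge\tfrac\epsilon5\big(x-\tfrac14\big).\tag{12}$$
The rhombi of $sv,ut,vt$ are its reflections, and those of $as,tb$ also lie in the parent rhombus. Hence the image of each cell lies in its rhombus.

If $z$ is an endpoint of a cell that contains $x$, then $|f(x)-f(z)|\ge d(x,z)/4$. To see this, pass to the smallest subcell with endpoint $z$ that contains $x$. Either it is a single edge, or $x$ lies in one of its five children away from $z$. The rhombi of these children are at least a quarter of the way along the cell.

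Now take $x\ne y$ that are not adjacent, and the smallest cell containing both. They lie in different children of this cell. If those children share an endpoint $z$, then by (12) their rhombi lie in cones at $f(z)$ separated by an angle $\Omega(\epsilon)$. So
$$|f(x)-f(y)|=\Omega(\epsilon)\big(|f(x)-f(z)|+|f(y)-f(z)|\big)=\Omega(\epsilon)\,d(x,y).$$
If they share no endpoint, then (12) and its reflections show that their rhombi are separated by $\Omega(\epsilon)$ times the length of the cell. The same bound follows, and Theorem 4 is proved.

## References

[ABN08] I. Abraham, Y. Bartal and O. Neiman. Embedding metric spaces in their intrinsic dimension. *SODA*, 363–372, 2008.

[AHA98] F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

[Ass83] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

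[Bat20] D. Bate. Purely unrectifiable metric spaces and perturbations of Lipschitz functions. *Acta Math.*, 224:1–65, 2020.

[Epp00] D. Eppstein. Diameter and treewidth in minor-closed graph families. *Algorithmica*, 27:275–291, 2000.

[GG12] M. Gromov and L. Guth. Generalizations of the Kolmogorov–Barzdin embedding estimates. *Duke Math. J.*, 161:2549–2603, 2012.

[GKL03] A. Gupta, R. Krauthgamer and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*, 534–543, 2003.

[KP79] N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.*, 255:1–30, 1979.

[LP01] U. Lang and C. Plaut. Bilipschitz embeddings of metric spaces into space forms. *Geom. Dedicata*, 87:285–307, 2001.

[Mat03] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[Nei16] O. Neiman. Low dimensional embeddings of doubling metrics. *Theory Comput. Syst.*, 58:133–152, 2016.

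[NN12] A. Naor and O. Neiman. Assouad's theorem with dimension independent of the snowflaking. *Rev. Mat. Iberoam.*, 28:1123–1142, 2012.

[Ope26] OpenAI. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, 2026.

[Pap20] P. Papasoglu. Uryson width and volume. *Geom. Funct. Anal.*, 30:574–587, 2020.

[Ryo22] S.-Y. Ryoo. Embedding snowflakes of Carnot groups into bounded dimensional Euclidean spaces with optimal distortion. *Anal. PDE*, 15:1933–1990, 2022.

[Ryo26] S.-Y. Ryoo. Improved Assouad embeddings for doubling subsets of Hilbert space. arXiv:2612.44237, 2026.

[Tao21] T. Tao. Embedding the Heisenberg group into a bounded-dimensional Euclidean space with optimal distortion. *Rev. Mat. Iberoam.*, 37:1–44, 2021.
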